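# On the Largest Compatible Energy Level for High-Order Barrier Functions on Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest energy level on which a high-order control barrier condition can be enforced for a fully actuated mechanical system. The safe set is smooth, compact and connected. It is described by a single constraint function, which the designer may choose freely, and the two class-$\mathcal K$ functions are linear. The answer is an explicit threshold $\nu^*$. Up to the maximum of the potential on the safe set, it equals $\frac12R^2L^2$, where $R$ is the inradius in the inertia metric and $L$ is the logarithmic mean of the gains. Above $\nu^*$, every constraint function has an open set of safe states from which no input maintains the barrier condition for $1/L$ units of time. Below $\nu^*$, a suitable constraint function allows the condition to be maintained forever. Under two geometric assumptions, and for large gains of fixed ratio, every level below $\nu^*$ is also attained by a weighted quadratic program that is safe, dissipates energy and asymptotically stabilizes the origin.

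## I. Introduction

A position constraint $c(q)\ge0$ on a mechanical system is commonly enforced through the high-order barrier condition $\ddot c+(a+b)\dot c+ab\,c\ge0$, with gains $a,b>0$ [2]–[4]. A quadratic program (QP) imposes this condition on a nominal controller, and may destroy its stability in doing so [5].

Shaw Cortez and Dimarogonas [1] certify a region of attraction through *CBF-stabilizable* level sets, on which the correction made by a weighted QP decreases the nominal Lyapunov function. For position constraints they regard this property as hard to guarantee, and they turn to an augmented law that may violate the barrier condition. They do not determine how large a CBF-stabilizable set can be, and they leave its relation to viability kernels for future work.

Later work has identified an obstacle. For the scalar double integrator with $c=1-q^2$, Ong et al. [6] show that the condition is infeasible at high speed and that solutions escape in finite time. The cause they identify is the loss of relative degree where $\nabla c=0$; see also [7], [8]. Truncating $c$ restores feasibility and Lipschitz continuity [4]. Other remedies change the barrier condition [6], [9] or use several constraints [7], [8]. Passivity is known to be preserved by energy-based barriers [10], and regions of attraction have been characterized for planar linear systems with an affine constraint [11]. To our knowledge, no earlier result identifies what the standard condition can achieve when the constraint function and the controller are both optimized.

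In this paper we make two contributions, for fully actuated systems with a smooth, compact, connected safe set.

First, we find the exact threshold $\nu^*$ up to which the condition can be maintained on an energy level set (Theorem 1). This holds for every inertia matrix and all gains, and

$$
\tfrac12R^2L^2\le\nu^*\le\tfrac12R^2L^2+\bar P,\qquad L=\frac{a-b}{\ln a-\ln b}, \tag{1}
$$

where $\bar P$ is the maximum of the control potential on the safe set and $L=a$ if $a=b$. In particular, no choice of $c$, truncated or not, removes finite escape.

Second, we show that the weighted QP of [1] attains every level below $\nu^*$ (Theorem 2). This requires large gains of fixed ratio, a spring acceleration that points inward on the boundary, and a safe set that is geodesically star-shaped about its incenters. For small nominal damping these levels are CBF-stabilizable. In that regime no controller obeying the barrier condition can raise the threshold reached by the method of [1]. Our weight depends on the velocity. Weights that do not, such as those chosen in [1], obey a gain-independent bound whenever the boundary has a point of positive normal curvature (Proposition 1).

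*Notation:* Given the inertia matrix $M(q)$, we write $\langle v,w\rangle=v^TMw$, $|v|=\langle v,v\rangle^{1/2}$ and $\operatorname{grad}f=M^{-1}\nabla f$. The covariant Hessian of this metric is $\operatorname{Hess}f$. The symbols $\|\cdot\|$, $\nabla$, $\nabla^2$ and $\Delta$ are Euclidean. Smooth means $C^\infty$.

## II. Background

### A. Control Barrier Functions

Consider

$$
\dot q=v,\qquad M(q)\dot v=-C(q,v)v-\tau_g(q)+u, \tag{2}
$$

with $q,v,u\in\mathbb R^n$. Here $M$ is smooth and positive definite, $C$ is its Coriolis matrix, and $\tau_g$ is smooth. The nominal law is $k=\tau_g-K_pq-K_dv$, with $K_p,K_d$ symmetric and positive definite. Put

$$
P=\tfrac12q^TK_pq,\qquad V=\tfrac12|v|^2+P,\qquad \Gamma_\nu=\{V\le\nu\}.
$$

Along (2) we have $\dot V=v^T(u-\tau_g+K_pq)$.

**Assumption 1.** The safe set $\mathcal Q$ is the closure of a bounded, connected, open set with smooth boundary, and $0\in\operatorname{Int}\mathcal Q$.

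We denote the outward unit normal in the inertia metric by $\hat n$. A *constraint function* is a $C^2$ function $c$ that is positive on $\operatorname{Int}\mathcal Q$, negative outside $\mathcal Q$, and has $\nabla c\ne0$ on $\partial\mathcal Q$. Let

$$
h=\dot c+bc,\qquad \mathcal C=\{(q,v):q\in\mathcal Q,\ h\ge0\}.
$$

With $\mu=a+b$ and $\lambda=ab$, the barrier condition $\dot h\ge-ah$ reads

$$
\ddot c+\mu\dot c+\lambda c\ge0. \tag{3}
$$

A solution that starts in $\mathcal C$ and satisfies (3) stays in $\mathcal C$ while it exists, because $e^{at}h$ and then $e^{bt}c$ are nondecreasing.

Write $p=\operatorname{grad}c$. Under $u=k$, the left side of (3) equals $z=z_0-p^TK_dv$, where

$$
z_0=\operatorname{Hess}c(v,v)+\mu\langle p,v\rangle+\psi,\qquad
\psi=\lambda c-\langle p,\operatorname{grad}P\rangle. \tag{4}
$$

The controller of [1] minimizes $(u-k)^TG(u-k)$ subject to (3), for a locally Lipschitz, positive definite weight $G(q,v)$. It equals $k$ where $z\ge0$, and

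$$
u^*=k-\frac{z}{p^TG^{-1}p}\,G^{-1}p\qquad\text{where } z<0. \tag{5}
$$

**Definition 1** ([1, Def. 2], specialized to (2)). The set $\Gamma_\nu$ is *CBF-stabilizable* if $v^TG^{-1}p<0$ at every state of $\Gamma_\nu\cap\mathcal C$ with $z<0$.

This property gives $\dot V\le-v^TK_dv$, which is the passivity inequality used in [1].

### B. Problem Formulation

We compare a weak and a strong requirement on a level set.

**Definition 2.** The set $\Gamma_\nu$ is *viable* if from every state of $\Gamma_\nu\cap\mathcal C$ some locally integrable input yields a solution on $[0,\infty)$ that satisfies (3) almost everywhere.

It is *compatible* if there is a feedback that, on a neighborhood of $\Gamma_\nu\cap\mathcal C$, is locally Lipschitz and satisfies (3) and $\dot V\le0$, and that makes the origin asymptotically stable with $\Gamma_\nu\cap\mathcal C$ in its region of attraction.

Compatible sets are viable. Although $\mathcal C$ depends on $c$, it always contains one of the two states $(q,\pm v)$ when $q\in\mathcal Q$.

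**Problem 1.** Given $M,K_p,\mathcal Q,a,b$, find the supremum of the viable levels and of the compatible levels, over all constraint functions and controllers.

## III. Proposed Solution

We first find the threshold for viability. We then construct a weight and a constraint function that attain it with the QP (5). Finally, we examine two restrictions on the design.

Two standard devices are used repeatedly. The first follows from compactness.

**(F)** *If $f$ and $g\ge0$ are continuous on a compact set and $f<0$ wherever $g=0$, then $f-Ng<0$ for all large $N$.*

The second is the regularized maximum. Fix a smooth convex function $\chi$ with $\chi(s)=0$ for $s\le-1$, $\chi(s)=s$ for $s\ge1$, and $\chi''>0$ on $(-1,1)$. For $\tau>0$ let

$$
m_\tau(f_1,f_2)=f_2+\tau\chi\big((f_1-f_2)/\tau\big).
$$

This function is at least $\max(f_1,f_2)$, with equality where $|f_1-f_2|\ge\tau$. With $\theta=\chi'\in[0,1]$, its gradient is $\theta\nabla f_1+(1-\theta)\nabla f_2$. Its Hessian is the same combination of the Hessians, plus the nonnegative form $\tau^{-1}\chi''(df_1-df_2)^2$.

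### A. The Largest Viable Level

Let $\bar P=\max_{\mathcal Q}P$, and let $\sigma_\nu=\sqrt{2\max(\nu-P,0)}$, so that $|v|\le\sigma_\nu(q)$ on $\Gamma_\nu$. For $\nu>\bar P$ define

$$
\Theta(\nu)=\max_{q\in\mathcal Q}\ \inf_\gamma\int\frac{|\gamma'(s)|}{\sigma_\nu(\gamma(s))}\,ds,
$$

where $\gamma$ ranges over paths in $\mathcal Q$ from $q$ to $\partial\mathcal Q$. This is the least travel time, at energy $\nu$, from the deepest point of $\mathcal Q$ to the boundary. It is continuous and strictly decreasing in $\nu$. Set

$$
T=1/L,\qquad \nu^*=\inf\{\nu>\bar P:\Theta(\nu)<T\}. \tag{6}
$$

The inradius $R$ is the largest distance from a point of $\mathcal Q$ to $\partial\mathcal Q$ in the inertia metric, and the points attaining it are the *incenters*. Since

$$
R/\sqrt{2\nu}\le\Theta(\nu)\le R/\sqrt{2(\nu-\bar P)},
$$

the bounds (1) follow.

The time $T$ enters through the profile

$$
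\eta(r)=\frac{ae^{br}-be^{ar}}{a-b},\qquad r\ge0,
$$

read as $(1-ar)e^{ar}$ if $a=b$. It satisfies

$$
\eta''-\mu\eta'+\lambda\eta=0,\qquad \eta(0)=1,\qquad \eta'(0)=0,\qquad \eta(T)=0,
$$

and $\eta'<0$ for $r>0$.

We also need a smooth version with a flat top, in the spirit of the truncation in [4]. Extend $\eta$ by $1$ for $r<0$. Let $\eta_\delta$ be its convolution with a smooth probability density that is positive exactly on $(\delta,2\delta)$. Then $\eta_\delta=1$ for $r\le\delta$ and $\eta_\delta'<0$ for $r>\delta$. Its zero $T_\delta$ lies in $[T+\delta,T+2\delta]$, and $\eta_\delta\to\eta$ locally in $C^1$ as $\delta\to0$.

The extended $\eta$ has a locally Lipschitz derivative and satisfies $\eta''-\mu\eta'+\lambda\eta\ge0$ almost everywhere. Hence

$$
\eta_\delta''-\mu\eta_\delta'+\lambda\eta_\delta\ge0. \tag{7}
$$

The next lemma provides a smooth substitute for the travel time from the deepest point. A smooth path is called *descending* for a function $\rho$ if the derivative of $\rho$ along it is negative.

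**Lemma 1.** *Let Assumption 1 hold and $0<\nu<\nu^*$. There are $\delta>0$ and a smooth function $\rho$ on $\mathcal Q$ such that:*

- *(a) $\rho<T_\delta$ on $\operatorname{Int}\mathcal Q$, while $\rho=T_\delta$ and $\nabla\rho\ne0$ on $\partial\mathcal Q$;*
- *(b) $\sigma_\nu|\operatorname{grad}\rho|<1$;*
- *(c) $\nabla^2\rho=0$ wherever $\nabla\rho=0$;*
- *(d) a dense subset of $\{\rho>\delta\}$ is joined to $\{\rho<\delta\}$ by descending paths in $\mathcal Q$.*

*Proof.* We first choose a smooth $\sigma>0$, with $\sigma>\sigma_\nu$ on $\mathcal Q$, such that some $q_*\in\mathcal Q$ is at distance greater than $T$ from $\partial\mathcal Q$ in the metric $M/\sigma^2$. If $\nu^*>\bar P$, take $\sigma=\sigma_{\nu'}$ on $\mathcal Q$ with $\max(\nu,\bar P)<\nu'<\nu^*$. If $\nu^*=\bar P$, then $\sigma_\nu$ vanishes on a ball inside $\mathcal Q$, and we take $\sigma$ very small on that ball.

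Extend $\sigma$ so that the metric is complete on $\mathbb R^n$, and let $r$ be the distance from $q_*$. Fix $\delta>0$ with $r>T+2\delta$ on $\partial\mathcal Q$, and put $\mathcal B=\{r<\delta/2\}$.

The distance from a point of a complete Riemannian manifold is locally semiconcave away from that point [12], and $\sigma|\operatorname{grad}r|=1$ almost everywhere. Near $\mathcal Q\setminus\mathcal B$, the distribution $\Delta r$ is therefore bounded above and $\|\nabla r\|$ is bounded away from zero. For large $\kappa$, the distribution

$$
\Delta e^{-\kappa r}=e^{-\kappa r}\big(\kappa^2\|\nabla r\|^2-\kappa\Delta r\big)
$$

is bounded below there by a positive constant. A sufficiently fine mollification $U_1$ of $e^{-\kappa r}$ thus satisfies

$$
\begin{aligned}
&\Delta U_1>0\ \text{ on }\mathcal Q\setminus\mathcal B, &&U_1>e^{-\kappa\delta}\ \text{ on }\overline{\mathcal B},\\
&U_1<e^{-\kappa T_\delta}\ \text{ on }\partial\mathcal Q, &&\sigma_\nu|\operatorname{grad}U_1|<\kappa U_1\ \text{ on }\mathcal Q.
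\end{aligned}
$$

Let $w$ solve $\Delta w=w-f$ in $\mathcal Q$ with $w=0$ on $\partial\mathcal Q$, where $f\ge0$ is smooth, nonzero and supported in $\mathcal B$. By the strong maximum principle and Hopf's lemma, $w>0$ in the interior and $\nabla w\ne0$ on the boundary.

Put $U=m_\tau(U_1,\,e^{-\kappa T_\delta}+\epsilon w)$ with $\epsilon,\tau>0$ small. Then:

- $U=e^{-\kappa T_\delta}+\epsilon w$ near $\partial\mathcal Q$, and $U>e^{-\kappa T_\delta}$ in the interior;
- $\Delta U>0$ on $\operatorname{Int}\mathcal Q\setminus\mathcal B$, and $U>e^{-\kappa\delta}$ on $\overline{\mathcal B}$;
- $\sigma_\nu|\operatorname{grad}U|<\kappa U$.

These properties survive $C^2$-small perturbations supported in a fixed compact subset of the interior. As $U$ has no critical points near the boundary, we may assume that it is a Morse function.

The function $\rho_0=-\kappa^{-1}\ln U$ satisfies (a) and (b). Its local minima are interior local maxima of $U$, so they lie in $\mathcal B$, where $\rho_0<\delta$. Every orbit of $-\nabla\rho_0$ stays in $\mathcal Q$ and converges to a critical point. The stable manifolds of the critical points that are not minima have measure zero. This gives (d).

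To obtain (c), let $q_i$ be the finitely many critical points. Take a smooth nondecreasing $\zeta$ on $[0,\infty)$ with $\zeta(s)=s^2$ near $0$ and $\zeta(s)=1$ for $s\ge1$. Define

$$
\Phi(q)=q_i+\zeta(\|q-q_i\|/\epsilon')(q-q_i)
$$

on small disjoint balls of radius $\epsilon'$ about the $q_i$, and $\Phi(q)=q$ elsewhere. This is a smooth homeomorphism, and a diffeomorphism away from the $q_i$. Hence $\rho=\rho_0\circ\Phi$ satisfies (a), (c) and (d). The derivative of $\Phi$ is bounded independently of $\epsilon'$, so $\nabla\rho=O(\epsilon')$ on the balls, and (b) also persists. ∎

**Theorem 1.** *Consider (2) under Assumption 1, with any $a,b>0$.*

1. *If $\nu>\nu^*$, then for every constraint function there is a nonempty open subset of $\Gamma_\nu\cap\mathcal C$ from which no solution defined on $[0,T]$ satisfies (3).*
2. *If $0<\nu<\nu^*$, then $\Gamma_\nu$ is viable for some smooth constraint function.*

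*Proof.* 1) Scale $c$ so that $\max c=1$, and put $r=\eta^{-1}(c)\in[0,T]$ on $\mathcal Q$. This function is continuous, and it is $C^1$ where $r>0$.

Suppose that $\sigma_\nu|\operatorname{grad}r|\le1$ wherever $0<r<T$. Along any path from a maximizer of $c$ to $\partial\mathcal Q$, the value of $r$ rises from $0$ to $T$, so the travel time is at least $T$. This contradicts $\Theta(\nu)<T$. Consequently the open set

$$
\mathcal W=\{(q,v):0<c<1,\ V<\nu,\ \dot r<-1\}
$$

is nonempty. It lies in $\mathcal C$, since $\dot c>0$ on it.

Suppose that a solution from $\mathcal W$ satisfies (3) on $[0,T]$. Let $r_0=r(q(0))$ and

$$
y(t)=c(q(t))-\eta(r_0-t),\qquad 0\le t\le r_0.
$$

Then $y(0)=0$, $\dot y(0)=\eta'(r_0)(\dot r(0)+1)>0$, and $\ddot y+\mu\dot y+\lambda y\ge0$. So $e^{at}(\dot y+by)$ is nondecreasing and positive, and $e^{bt}y$ is strictly increasing. At $t=r_0$ this gives $c>\eta(0)=1$, which is impossible.

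2) Take $\rho$ from Lemma 1 and $c=\eta_\delta(\rho)$, extended smoothly with negative values outside $\mathcal Q$. By full actuation, every $C^1$, piecewise smooth curve is a solution for some input. Resting in $\mathcal Q$ satisfies (3). It therefore suffices to bring each state of $\Gamma_\nu\cap\mathcal C$ to rest while respecting (3).

*Case A: $\nabla c=0$.* Here $c>0$ and $\nabla^2c=0$. Decelerate uniformly along a straight line during a short time $\tau$. The acceleration is $O(1/\tau)$, while $\nabla c=O(\tau^2)$ and $\nabla^2c=O(\tau)$. Thus $\dot c$ and $\ddot c$ are $O(\tau)$, and (3) holds for small $\tau$.

*Case B: $\nabla c\ne0$ and $\dot c\le0$.* Choose local coordinates whose first component is $c$. Decelerate uniformly in these coordinates during a short time $\tau<1/\mu$. Then $\ddot c=|\dot c(0)|/\tau\ge-\mu\dot c$. Moreover, $h(0)\ge0$ gives $c(t)\ge c(0)(1-b\tau/2)\ge0$. Hence (3) holds.

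*Case C: $\dot c>0$.* Here $\rho>\delta$, and by (b) we have $\dot\rho=-s$ with $0<s\le1$. For small $t_0$, the paths $q+tv+t^2\xi$, with $0\le t\le t_0$ and $\|\xi\|<1$, are descending, and their endpoints fill an open set. By (d), one of them can be continued to $\{\rho<\delta\}$. The corner can be rounded, because the descending directions form an open half-space.

Traverse the resulting path with $\dot\rho\equiv-s$. Its initial velocity is then $v$, and by (7),

$$
\ddot c+\mu\dot c+\lambda c=s^2\eta_\delta''-\mu s\eta_\delta'+\lambda\eta_\delta\ge s^2\big(\eta_\delta''-\mu\eta_\delta'+\lambda\eta_\delta\big)\ge0.
$$

The motion ends in Case A. ∎

**Remark 1.** A feedback that is locally Lipschitz and satisfies (3) near $\mathcal C$ keeps the state in $\mathcal C$. From $\mathcal W$ it must therefore produce $|v|\to\infty$ within time $T$. This applies to the truncated barriers of [4], whose invariance guarantee concerns the maximal interval of existence. It also shows that, above $\nu^*$, the augmented law of [1] has to give up (3).

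**Remark 2.** Nonlinear class-$\mathcal K$ functions do not remove the obstruction. Let $h=\dot c+\phi(c)$ with $\phi\in C^1$, and impose $\dot h\ge-\alpha(h)$. There is $B>0$ such that $\ddot c\ge-B$ whenever $q\in\mathcal Q$ and $0\le\dot c\le1$. From $\dot c=1$, the value of $c$ must then rise by at least $1/(2B)$ within time $1/B$. This is impossible from a noncritical point of $\mathcal Q$ with $c>\max c-1/(2B)$, and such points exist by the mean value theorem.

### B. Safe, Stabilizing Control Design

The inputs in Theorem 1 are open-loop and may raise the energy. We now reach the same threshold with the feedback (5).

Call a state *aligned* if $\langle p,v\rangle=|p||v|$. This includes the cases $p=0$ and $v=0$. A smooth function $c$ is *$\nu$-admissible at $q$* if $z_0>0$ at every aligned state $(q,v)\in\Gamma_\nu$. The next lemma shows that a suitable weight takes care of all other states. For $N>0$ define

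$$
e=|p|^2v-\langle p,v\rangle p,\qquad S=I-Np\,e^TM,\qquad G=(S^TMS)^{-1}. \tag{8}
$$

Since $\langle e,p\rangle=0$, we have $\det S=1$, so $G$ is smooth and positive definite. Setting $N=0$ would give the weight $M^{-1}$ of [1]. For $N>0$ the QP also damps the velocity tangent to the level sets of $c$.

**Lemma 2.** *Let Assumption 1 hold, and let $c$ be a smooth constraint function that is $\nu$-admissible throughout $\mathcal Q$.*

1. *For every $K_d$ and all large $N$, the feedback (5), (8) makes $\Gamma_\nu$ compatible.*
2. *If $\|K_d\|$ is sufficiently small, then $\Gamma_\nu$ is also CBF-stabilizable for all large $N$.*

*Proof.* Let $D=|p|^2|v|^2-\langle p,v\rangle^2\ge0$. From $Sp=p$ and $Sv=v-NDp$ we obtain

$$
p^TG^{-1}p=|p|^2,\qquad v^TG^{-1}p=\dot c-ND|p|^2. \tag{9}
$$

Consider the compact set $\mathcal K=\Gamma_\nu\cap\mathcal C\cap\{z\le0\}$. On it $p\ne0$ and $v\ne0$, since otherwise the state would be aligned with $z=z_0>0$. Thus $u^*$ is defined and locally Lipschitz near $\Gamma_\nu\cap\mathcal C$.

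1) On $\mathcal K$,

$$
\dot V=f-N|z|D,\qquad f=-v^TK_dv+|z|\,\dot c/|p|^2.
$$

We claim that $f<0$ wherever $|z|D=0$. This is clear if $z=0$ or $\dot c\le0$. Otherwise $v=sp$ with $s>0$, and

$$
f=-s\big(z+s\,p^TK_dp\big)=-sz_0<0.
$$

By (F), for large $N$ we have $\dot V<0$ on $\mathcal K$, and hence near it. Where $z>0$, we have $\dot V=-v^TK_dv$.

It follows that the compact set $\Gamma_\nu\cap\mathcal C$ is forward invariant and that the origin is stable. On this set $\dot V=0$ only if $v=0$. At such states $u^*=k$, so $\dot v=-M^{-1}K_pq$. LaSalle's principle gives convergence to the origin.

2) The aligned states of $\Gamma_\nu\cap\mathcal C$ form a compact set. For small $\|K_d\|$ we therefore have $z>0$ on all of them. On $\mathcal K$, the equality $D=0$ then forces $\dot c<0$. Apply (F) to (9). ∎

Admissible functions are obtained by composing the profile with a travel time.

**Lemma 3.** *Let $\nu'>\max(\nu,\bar P)$. Let $r\ge0$ be continuous on $\mathcal Q$, and smooth with $\sigma_{\nu'}|\operatorname{grad}r|=1$ where $r>0$. Then $\eta_\delta(r)$ is $\nu$-admissible wherever its function $\psi$ in (4) is positive.*

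*Proof.* Let $c=\eta_\delta(r)$. If $r\le\delta$, then $z_0=\psi$. Otherwise write $\sigma=\sigma_{\nu'}$ and $\bar v=-\sigma^2\operatorname{grad}r$. Differentiating $|\operatorname{grad}r|^2=\sigma^{-2}$ along $\operatorname{grad}r$ gives

$$
\operatorname{Hess}r(\bar v,\bar v)=\langle\operatorname{grad}r,\operatorname{grad}P\rangle.
$$

Hence $\operatorname{Hess}c(\bar v,\bar v)=\eta_\delta''+\langle p,\operatorname{grad}P\rangle$ and $\langle p,\bar v\rangle=-\eta_\delta'>0$. By (7), $z_0(q,\bar v)\ge0$.

An aligned state of $\Gamma_\nu$ has $v=t\bar v$ with $0\le t<1$, and

$$
z_0(q,t\bar v)=t^2z_0(q,\bar v)+(t-t^2)\mu\langle p,\bar v\rangle+(1-t^2)\psi>0.\qquad∎
$$

When $r$ is the travel time from a point, this function vanishes on a travel-time sphere rather than on $\partial\mathcal Q$. We extend it to the whole safe set under two assumptions.

**Assumption 2.** The spring acceleration points inward: $\langle\operatorname{grad}P,\hat n\rangle>0$ on $\partial\mathcal Q$.

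**Assumption 3.** For every incenter $q_0$, the set $\mathcal Q$ lies in a normal neighborhood of $q_0$ for the inertia metric, and the radial geodesics cross $\partial\mathcal Q$ transversally outward.

Assumption 2 is the restriction to $\partial\mathcal Q$ of the hypothesis $\psi>0$ in [1, Thm. 3]. Assumption 3 holds when $M$ is constant and $\mathcal Q$ is convex, and after any sufficiently small smooth perturbation of such an $M$.

**Theorem 2.** *Consider (2) under Assumptions 1–3, and fix the ratio $a/b$. There is $a_0$ such that, for every $a\ge a_0$ and every $\nu\in(0,\nu^*)$, some smooth constraint function has the following properties.*

1. *For every $K_d$, the feedback (5), (8) with large $N$ makes $\Gamma_\nu$ compatible.*
2. *For sufficiently small $\|K_d\|$ and large $N$, the set $\Gamma_\nu$ is CBF-stabilizable.*

*No level above $\nu^*$ is compatible for any constraint function.*

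*Proof.* The last statement follows from Theorem 1. By Lemma 2, it remains to find a constraint function that is $\nu$-admissible throughout $\mathcal Q$.

*Step 1: Rescaling.* Multiplying both gains by $\ell$ is equivalent to keeping them fixed and replacing $v,P,\nu$ by $v/\ell,P/\ell^2,\nu/\ell^2$. This divides $z_0$ and $\nu^*$ by $\ell^2$.

If the claim fails, we therefore have fixed gains, potentials $P_j=P/\ell_j^2$ with $\ell_j\to\infty$, and levels $\nu_j<\nu_j^*$ at which no constraint function is admissible. By (1), $\nu_j^*\to R^2/(2T^2)$. Admissibility passes to lower levels, so we may increase $\nu_j$ and assume that it has the same limit. We construct an admissible function for large $j$, which is a contradiction. In the rest of the proof, (4) is evaluated with $P_j$.

*Step 2: The inner function.* Choose $\nu_j'\in(\nu_j,\nu_j^*)$ and put $\sigma_j=\sqrt{2(\nu_j'-P_j)}$. Then $\sigma_j\to R/T$ smoothly on compact sets. The corresponding travel time $\Theta_j$ exceeds $T$ and is attained at some point $q_j$. Along a subsequence, $q_j$ converges to an incenter $q_0$.

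Let $r_j$ be the radial normal coordinate about $q_j$ for the metric $M/\sigma_j^2$. By Assumption 3 and the smooth dependence of geodesics on the metric and the initial data, $r_j^2$ is smooth near $\mathcal Q$ for large $j$. It converges smoothly to $r_0^2$, where $r_0=(T/R)|\exp_{q_0}^{-1}|$. Gauss's lemma gives $\sigma_j|\operatorname{grad}r_j|=1$ away from $q_j$.

On $\partial\mathcal Q$ we have $r_j\ge\Theta_j>T$, and hence $r_0\ge T$. Choose $\delta_j\to0$ with $T+2\delta_j<\Theta_j$, and set

$$
c_1=\eta_{\delta_j}(r_j).
$$

This function is smooth and is negative on $\partial\mathcal Q$. Since $\eta'(0)=0$, it converges in $C^1(\mathcal Q)$ to $\bar c=\eta(r_0)$.

*Step 3: The outer function.* Let $\beta$ be any smooth constraint function, and let $\mathcal A=\mathcal Q\cap\{r_0\ge T/2\}$. By Assumption 3, $\langle\operatorname{grad}\beta,\operatorname{grad}r_0\rangle<0$ on $\partial\mathcal Q$. By (F), for large $\kappa$ the function $w=\beta e^{-\kappa r_0^2}$ satisfies

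$$
\langle\operatorname{grad}w,\operatorname{grad}r_0\rangle<0\quad\text{on }\mathcal A.
$$

Put $c_2=\epsilon(e^{\kappa'w}-1)$. We write $p_i$, $\psi_i$ and $z_0^{(i)}$ for the quantities in (4) that belong to $c_i$.

Take $\kappa'$ so large that $\operatorname{Hess}c_2(p_2,p_2)>0$ on $\mathcal A$. Since $\langle\operatorname{grad}\bar c,\operatorname{grad}w\rangle>0$ on $\mathcal A$, we can then fix $\epsilon>0$, independently of $j$, so small that for all large $j$,

$$
\langle p_1-p_2,p_2\rangle>0\ \text{ on }\mathcal A,\qquad
c_1>c_2\ \text{ on }\mathcal Q\cap\{r_0\le T/2\}. \tag{10}
$$

Assumption 2 gives $\psi_2>0$ on a neighborhood of $\partial\mathcal Q$ in $\mathcal Q$ that does not depend on $j$. On the rest of $\mathcal Q$, the function $c_2$ has a positive lower bound, so $\psi_2>0$ for large $j$. At aligned states over $\mathcal A$, the other two terms of $z_0^{(2)}$ are nonnegative. Thus $c_2$ is $\nu_j$-admissible on $\mathcal A$.

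*Step 4: Admissibility of the inner function.* We claim that $\psi_1>0$ on $\mathcal Q\cap\{c_1\ge c_2\}$ for large $j$. Otherwise, along a subsequence, there are points $y_j\to y$ of this set at which

$$
0\le\lambda c_2\le\lambda c_1\le\ell_j^{-2}\langle p_1,\operatorname{grad}P\rangle. \tag{11}
$$

In the limit, $c_2(y)=\bar c(y)=0$. So $y\in\partial\mathcal Q$ and $r_0(y)=T$, which means that $y$ minimizes $r_0$ on $\partial\mathcal Q$. Hence $\operatorname{grad}r_0(y)$ is a multiple of $\hat n$, and the multiple is positive by Assumption 3.

Assumption 2 now gives $\langle\operatorname{grad}\bar c,\operatorname{grad}P\rangle<0$ at $y$. The right side of (11) is then negative for large $j$, a contradiction. By Lemma 3, $c_1$ is $\nu_j$-admissible on $\mathcal Q\cap\{c_1\ge c_2\}$.

*Step 5: Joining the two functions.* Fix a large $j$ and let $c=m_\tau(c_1,c_2)$. For small $\tau$ it equals $c_2$ near $\partial\mathcal Q$ and is positive in the interior, so it extends to a smooth constraint function. Its gradient is $p_\theta=p_2+\theta(p_1-p_2)$, and

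$$
z_0\ge\theta z_0^{(1)}+(1-\theta)z_0^{(2)}+\tau^{-1}\chi''\,\langle p_1-p_2,v\rangle^2. \tag{12}
$$

Suppose that along a sequence $\tau\to0$ there are aligned states of $\Gamma_{\nu_j}$ over $\mathcal Q$ with $z_0\le0$. Pass to a limit $(q,v,\theta)$. Then

$$
\langle p_\theta,v\rangle=|p_\theta||v|,\qquad \theta z_0^{(1)}+(1-\theta)z_0^{(2)}\le0.
$$

If $\theta=1$, then $c_1\ge c_2$ at $q$, contrary to Step 4. If $\theta=0$, then $c_1\le c_2$ at $q$, so $q\in\mathcal A$, contrary to Step 3.

If $0<\theta<1$, then $c_1=c_2$ at $q$, so $q\in\mathcal A$. Along the sequence, $\chi''$ stays bounded away from zero, so (12) forces $\langle p_1-p_2,v\rangle=0$. However, (10) gives $\langle p_1-p_2,p_\theta\rangle>0$, and $v$ is a nonnegative multiple of $p_\theta$. Therefore $v=0$ and $\theta\psi_1+(1-\theta)\psi_2\le0$, contrary to Steps 3 and 4.

Thus $c$ is $\nu_j$-admissible throughout $\mathcal Q$ for small $\tau$. ∎

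**Remark 3.** By (10), the critical points in $\mathcal Q$ of this constraint function all lie on the flat top of $c_1$, where the Hessian also vanishes. Condition (3) is therefore feasible at every state near $\mathcal C$, as [1] requires of a barrier function.

**Remark 4.** On aligned states, the leading term of (4) is $|v|^2$ times the normalized infinity-Laplacian of $c$. The inradius and the use of radial comparison functions are familiar from eigenvalue problems for that operator [13], [14]. We borrow the idea from that theory but use none of its results.

### C. Restrictions on the Design

The next result explains Assumption 2 and the dependence of (8) on the velocity. For a unit vector $\xi$ tangent to $\partial\mathcal Q$, let $\varkappa(\xi)=-\operatorname{Hess}c(\xi,\xi)/|p|$ be the normal curvature. It does not depend on $c$.

**Proposition 1.** *Let Assumption 1 hold, and let $q\in\partial\mathcal Q$ satisfy $P(q)<\nu$.*

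1. *If a continuous feedback on $\Gamma_\nu\cap\mathcal C$ renders this set forward invariant and gives $\dot V\le0$, then $\langle\operatorname{grad}P,\hat n\rangle\ge0$ at $q$.*
2. *If $\Gamma_\nu$ is CBF-stabilizable with a weight that does not depend on $v$, then every unit tangent vector $\xi$ at $q$ satisfies*

$$
\varkappa(\xi)\,\sigma_\nu^2\le\langle\operatorname{grad}P,\hat n\rangle+\sigma_\nu\,|\hat n^TK_d\xi|. \tag{13}
$$

*Proof.* 1) At an interior configuration with $P<\nu$, the inequality $v^T(u-\tau_g+K_pq)\le0$ holds for all small $v$. Letting $v\to0$ along every direction gives $u(q,0)=\tau_g-K_pq$. By continuity this also holds at the given boundary point. The acceleration from rest there is $-\operatorname{grad}P$, and invariance prevents it from pointing outward.

2) Both states $(q,\pm\sigma_\nu\xi)$ belong to $\Gamma_\nu\cap\mathcal C$. Since $v^TG^{-1}p$ is linear in $v$, it is nonnegative at one of them. At that state Definition 1 requires $z\ge0$. With $p=-|p|\hat n$, we have

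$$
z=|p|\big(-\varkappa(\xi)\sigma_\nu^2+\langle\operatorname{grad}P,\hat n\rangle+\hat n^TK_dv\big),
$$

and (13) follows. ∎

For large gains $\nu^*>\bar P$, so part 1 shows that Assumption 2 is necessary in Theorem 2, apart from its strictness. Part 2 bounds $\nu$ independently of $a$, $b$ and $c$ as soon as one normal curvature is positive. In contrast, $\nu^*$ grows quadratically when the gains are scaled up.

## IV. Numerical Examples

Consider a unit point mass in the ball $\|q\|\le R$, with $n\ge2$, $K_p=\omega^2I$ and $K_d=dI$. Here $\bar P=\frac12\omega^2R^2$ is the largest level that is safe without a filter. Radial paths are fastest and the origin is the deepest point, so

$$
\Theta(\nu)=\frac1\omega\arcsin\frac{\omega R}{\sqrt{2\nu}},\qquad
\frac{\nu^*}{\bar P}=\frac1{\sin^2\!\big(\min\{\omega/L,\ \pi/2\}\big)}. \tag{14}
$$

In this example the conclusions of Theorem 2 hold for all gains. Let $\nu<\nu^*$. If $\nu^*>\bar P$, choose a small $\delta$ and a level $\nu'\in(\max(\nu,\bar P),\nu^*)$ with $\Theta(\nu')=T_\delta$. The function

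$$
c(q)=\eta_\delta\!\left(\frac1\omega\arcsin\frac{\omega\|q\|}{\sqrt{2\nu'}}\right)
$$

vanishes on $\partial\mathcal Q$ and has $\psi>0$ on $\mathcal Q$, so Lemmas 2 and 3 apply. If $\nu^*=\bar P$, a smooth constraint function that is constant near $\{P\le\nu\}$ suffices.

Formula (14) gives a minimum useful gain. If $L\le2\omega/\pi$, then no constraint function and no controller obeying (3) can certify a level larger than the one that is already safe without a filter.

Two standard choices can be compared with the optimum. For a weight independent of the velocity, (13) limits the CBF-stabilizable levels to $\nu\le2\bar P$ at all gains. For the quadratic function $c=R^2-\|q\|^2$, feasibility of (3) at $q=0$ limits the compatible levels to $\nu\le abR^2/4$. The table evaluates these formulas for $\omega=1$, in units of $\bar P$.

| $(a,b)$ | Upper bound, quadratic $c$ | Upper bound, weight $G(q)$ | Optimum $\nu^*$ |
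|---|---|---|---|
| $(1,1)$ | 0.5 | 2 | 1.41 |
| $(5,5)$ | 12.5 | 2 | 25.3 |
| $(10,10)$ | 50 | 2 | 100.3 |
| $(100,1)$ | 50 | 2 | 462.5 |

## V. Conclusion

For a fully actuated mechanical system on a smooth, compact, connected safe set, a single high-order barrier condition with linear gains has the exact viability threshold (6). Under Assumptions 2 and 3 and for large gains of fixed ratio, the weighted QP of [1] is safe and stabilizing on every lower level. With small damping, those levels are CBF-stabilizable.

We have not decided the endpoint $\nu=\nu^*$, and the gain bound in Theorem 2 is not explicit. Whether Assumption 3 can be removed remains open.
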